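# On a universal reference graph for the linear fused Gromov-Wasserstein embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `linearFGW` embedding aligns each input graph with a reference graph and keeps only the resulting barycentric projection. We ask whether one finite reference, fixed before any data are seen, can make this projection preserve all cuts of all graphs up to error $\varepsilon$. We show that it can. An explicit reference with $\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$ nodes works for inputs of every size and for every nearly optimal transport plan. This is a weak regularity lemma in which a single objective produces the partition of every graph. We also prove two lower bounds: 1) every such reference needs $\exp(\Omega(\varepsilon^{-2}))$ nodes, 2) if its leading eigenvectors are not clustered and a polynomially small optimization error is allowed, it needs $\exp(\varepsilon^{-4+o(1)})$ nodes. In the second setting our construction has the optimal exponent, and fixing the reference in advance raises the Frieze-Kannan exponent from 2 to 4.

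## 1 Introduction

Kernel methods for graphs need a representation in which graphs of different sizes can be compared. Nguyen and Tsuda [1] obtain one from the fused Gromov-Wasserstein (`FGW`) distance [2]. They fix a reference graph with $K$ nodes, transport it optimally to the input, and average the features and edges of the input along the plan. The result is a surrogate graph on the nodes of the reference. Their `linearFGW` distance compares two surrogates entry by entry.

All later computation sees only the surrogate, so one would like it to resemble the input. Two obstacles arise: 1) no finite reference can ensure closeness in `FGW`, because averaging turns a large random graph into an almost constant matrix, 2) the plan is chosen to match the reference, and nothing in its objective asks it to retain information. As we will see, arbitrarily large references can erase the structure of a single edge.

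The first obstacle suggests measuring the error in the cut norm, which ignores random noise but controls cuts and subgraph densities. Our question is then the following.

> Is there one finite reference whose surrogates are close in cut norm to *all* input graphs? How many nodes must it have?

We give three answers: 1) a discretized Gaussian reference with $\log K=O(\varepsilon^{-4}\log(1/\varepsilon))$ has error at most $\varepsilon$ on every input, 2) the exponent 4 is optimal for nearly optimal plans within a broad class of references that contains ours, and no reference has exponent below 2, 3) the exponent 2 is attained if the alignment uses the common-neighbour matrix of the input in place of its adjacency matrix.

Section 2 reviews earlier work. Section 3 gives the construction and the lower bounds, and Section 4 applies them to particular references. Section 5 states what remains open. The main proofs are in the Appendix.

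## 2 Related Work

### 2.1 Weak Regularity for Graphs

Frieze and Kannan [3] showed that every graph has a partition into $\exp(O(\varepsilon^{-2}))$ parts whose block averages approximate it within $\varepsilon$ in cut norm. Conlon and Fox [4] showed that this order is necessary. The Frieze-Kannan partition is refined adaptively, using the cuts that are still badly approximated. Lovász and Szegedy [5] obtain such partitions from a metric based on common neighbours, and this idea underlies Section 4.2. Borgs et al. [6] characterized convergence in cut distance by microcanonical ground state energies, which are essentially Gromov-Wasserstein values to finite references. That result uses the optimal values for all references, whereas ours uses a plan for one.

### 2.2 Optimal Transport for Graph Approximation

Xu et al. [7] motivate Gromov-Wasserstein barycenters by weak regularity and use them to learn graphons. Dufour et al. [8] prove estimation rates for block models fitted by a semi-relaxed objective. Beier and Eckstein [9] determine Gromov-Wasserstein quantization rates for Euclidean data. In these works the small graph is fitted to the data that it approximates.

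### 2.3 Linear Optimal Transport

Linear optimal transport [10] was carried over to Gromov-Wasserstein distances in [11] and [1]. The error estimate in [1] contains the diameters of the inputs, so it does not tend to zero as $K$ grows. Wilson et al. [12] come closest to our question. They give an exact identity for the variance discarded by barycentric projection and study its dependence on $K$ experimentally. Dumont et al. [13] give conditions for the existence of optimal maps between Euclidean measures. To our knowledge, no error bound that tends to zero uniformly over all input graphs has been published for references fixed in advance.

## 3 Proposed Reference for Graphs: A Discretized Gaussian

As in [1], a measure graph $\mathcal G(\mathbf X,\mathbf A,\mu)$ has node features $\mathbf x_i\in\mathbb R^d$, a real structure matrix $\mathbf A$, and positive node weights $\mu_i$ summing to one. The reference is $\overline{\mathcal G}(\mathbf Z,\mathbf C,\sigma)$ and has $K\ge2$ nodes. Structure matrices are symmetric.

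Norms and inner products are taken with respect to the node weights. A matrix acts by $(\mathbf Af)(i)=\sum_{i'}\mathbf A_{ii'}f(i')\mu_{i'}$, and its Hilbert-Schmidt norm is given by $\|\mathbf A\|_2^2=\sum_{i,i'}\mathbf A_{ii'}^2\mu_i\mu_{i'}$. We call $\mathcal G$ *normalized* if $\|\mathbf A\|_2\le1$ and $\sum_i\mu_i|\mathbf x_i|^2\le1$. Every adjacency matrix meets the first condition.

### 3.1 Cut Error: A Measure of What the Surrogate Loses

For a plan $\pi\in\Pi(\sigma,\mu)$, let $(k,i)$ and $(k',i')$ be independent samples from $\pi$. Fix $\alpha\in(0,1]$. Then $\mathtt{FGW}_\alpha(\overline{\mathcal G},\mathcal G)$ is the minimum over $\pi$ of

$$\operatorname{cost}(\pi)=(1-\alpha)\,\mathbb E|\mathbf z_k-\mathbf x_i|^2+\alpha\,\mathbb E(\mathbf C_{kk'}-\mathbf A_{ii'})^2 .$$

We call $\pi$ *$\eta$-optimal* if its cost exceeds the minimum by at most $\alpha\eta\|\mathbf C\|_2$. The barycentric projections of [1] are

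$$\tilde{\mathbf z}_k=\mathbb E[\mathbf x_i\mid k],\qquad \tilde{\mathbf C}_{kk'}=\mathbb E[\mathbf A_{ii'}\mid k,k'] .$$

**Definition 1 (Cut error).** The cut error of $\pi$ is

$$\operatorname{err}(\pi)=\max_{|f|,|f'|\le1}\mathbb E\big[(\mathbf A_{ii'}-\tilde{\mathbf C}_{kk'})\,f(k,i)\,f'(k',i')\big].$$

If $\pi$ is a partition of the input nodes, this is its Frieze-Kannan error up to a factor of 4.

A large reference need not have small error. Let $\mathbf C$ be any positive semidefinite matrix, such as a heat kernel. Let the input be a single edge, with equally weighted nodes $\omega=\pm1$, zero features, and $\mathbf A_{\omega\omega'}=(1-\omega\omega')/2$. The cost is a constant plus $\alpha\langle\bar\omega,\mathbf C\bar\omega\rangle$, where $\bar\omega=\mathbb E[\omega\mid k]$. The product plan is therefore optimal, and its error is $1/2$.

### 3.2 Construction of the Reference Measure Graph

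Fix an integer $m\ge\max(d,1)$. If $\alpha=1$, features play no role and we take $d=0$. Divide $\mathbb R$ into $(4m)^4$ intervals of equal standard Gaussian measure. Let $q$ send each point to the Gaussian mean of its interval, and apply $q$ to vectors coordinatewise.

**Definition 2 (Gaussian reference).** The nodes of $\overline{\mathcal G}_m$ are the vectors

$$k=(\xi,\zeta,\theta,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R^d$$

whose coordinates lie in the range of $q$. They have uniform weights, and

$$\mathbf C_{kk'}=\xi\cdot\zeta'+\zeta\cdot\xi'+\theta+\theta' .$$

For $\alpha<1$, the features are $\mathbf z_k=\frac{\alpha}{1-\alpha}w$.

This graph has $K\le(4m)^{16m}$ nodes.

**Theorem 1.** *For every normalized measure graph $\mathcal G$, every $(1/m)$-optimal plan $\pi$ from $\overline{\mathcal G}_m$ to $\mathcal G$ satisfies*

$$\operatorname{err}(\pi)\le156\,m^{-1/4}.$$

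*Moreover, $\mathbb E|e\cdot(\mathbf x_i-\tilde{\mathbf z}_k)|\le16\,m^{-1/4}$ for every unit vector $e\in\mathbb R^d$.*

For fixed $d$, error $\varepsilon$ is thus reached with $\log K=O(\varepsilon^{-4}\log(1/\varepsilon))$, whatever the size of the input.

The proof is an exchange argument. Some pair of coordinates $(\xi_j,\zeta_j)$ contributes only $O(m^{-1/2})$ to the objective. If a cut is badly approximated, we reassign this pair to the two sides of the cut. One side may already be determined by the other coordinates, which must remain independent of $\zeta_j$. The next lemma restores independence at a second-order cost that does not depend on the dimension. Its proof uses the drift of Föllmer [14]; see also Lehec [15].

**Lemma 2.** *Let $g$ be a standard Gaussian vector, jointly distributed with a finitely valued variable $i$. Let $v(i)$ have mean zero and $\|v\|_\infty\le1/2$. On an extension of the probability space there are a standard Gaussian vector $g'$ and a uniform sign $b$, independent of each other, such that*

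$$\mathbb E[b\mid i]=v(i),\qquad \big\|\mathbb E[g'-g\mid i]\big\|_2\le3\|v\|_\infty\|v\|_2 .$$

Theorem 1 says what a small `linearFGW` distance certifies. Write

$$\mathtt{linearFGW}_\alpha(\mathcal G_1,\mathcal G_2)=(1-\alpha)\|\tilde{\mathbf Z}^{(1)}-\tilde{\mathbf Z}^{(2)}\|_2^2+\alpha\|\tilde{\mathbf C}^{(1)}-\tilde{\mathbf C}^{(2)}\|_2^2 .$$

The defining formula in [1] omits the weights $\sigma_k$, which only makes it larger. Define the cut distance $\delta_\square(\mathcal G_1,\mathcal G_2)$ by applying the expression in Definition 1 to the two structure matrices and minimizing over couplings of the two graphs.

**Corollary 3.** *With reference $\overline{\mathcal G}_m$ and any $(1/m)$-optimal plans, all normalized graphs satisfy*

$$\delta_\square(\mathcal G_1,\mathcal G_2)\le\sqrt{\mathtt{linearFGW}_\alpha(\mathcal G_1,\mathcal G_2)/\alpha}+312\,m^{-1/4}.$$

For edge weights in $[0,1]$, the counting lemma [16] states that the homomorphism densities of a simple graph $F$ in two graphs differ by at most $|E(F)|\,\delta_\square$. The embedding therefore controls these substructure statistics as well.

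### 3.3 Lower Bounds for the Size of the Reference

Let $\varphi_1,\dots,\varphi_K$ be an orthonormal eigenbasis of $\mathbf C$ with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_K|$. Write $\Phi_r(k)=(\varphi_1(k),\dots,\varphi_r(k))$.

**Definition 3 (Spread reference).** A reference is *$(r,L)$-spread* if, for some such basis, every union of at most $L$ axis-parallel unit cubes in $\mathbb R^r$ contains $\Phi_r(k)$ with $\sigma$-probability less than $1/2$.

This condition concerns only the leading $r$ eigenvectors. It places no restriction on the rank or on the decay of the eigenvalues.

**Theorem 4.** *There is an absolute constant $c_0$ such that the following claims hold for every reference with $K$ nodes.*

1. *Some normalized graph has an exactly optimal plan with $\operatorname{err}(\pi)\ge\frac16(\log K)^{-1/2}$.*
2. *Let $0<\eta\le1$. If the reference is $(r,L)$-spread with $L\ge(c_0r/\eta)^{14}$, then some normalized graph has an $\eta$-optimal plan with*
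$$\operatorname{err}(\pi)\ge\tfrac1{400}\,r^{-5/4}(\log K)^{-1/4}.$$

The hard inputs have real edge weights. Their nodes are the pairs $(k_0,\omega)\in[K]\times\{\pm1\}$, with weights $\sigma_{k_0}/2$. We arrange that the plan $k=k_0$, which forgets $\omega$, is optimal or nearly so.

For any plan from the reference to these nodes, put

$$Tf(k)=\mathbb E[f(k_0)\mid k],\qquad\bar\omega(k)=\mathbb E[\omega\mid k].$$

The operator $T$ is a contraction on $L^2(\sigma)$. For a symmetric $K\times K$ matrix $\mathbf D$, define

$$\operatorname{loss}(\mathbf D)=\langle\mathbf C,\mathbf D\rangle-\mathbb E[\mathbf C_{kk'}\mathbf D_{k_0k_0'}]=\langle\mathbf C,\mathbf D-T\mathbf DT^*\rangle .$$

This is the correlation that the plan gives up by departing from $k=k_0$. We write $|\mathbf C|=(\mathbf C^2)^{1/2}$.

The first lemma gives a matrix that penalizes every plan for using $\omega$.

**Lemma 5.** *For every reference there is a symmetric $\mathbf D$ with $\|\mathbf D\|_2^2\le2\log K$ such that every plan satisfies*
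$$\operatorname{loss}(\mathbf D)\ge\tfrac12\langle\bar\omega,|\mathbf C|\bar\omega\rangle .$$

The second gives a function of $k_0$ whose use is penalized by a matrix of norm only $\sqrt r$.

**Lemma 6.** *Let $\|\mathbf C\|_2=1$ and $0<\delta\le1/40$. Suppose that the reference is $(r,L)$-spread with $L\ge(c_1r/\delta)^{14}$, where $c_1$ is a sufficiently large absolute constant. There are a symmetric $\mathbf S$ with $\|\mathbf S\|_2^2=r$ and a function $v$ on $[K]$ with $\|v\|_\infty\le1/2$ and $\|v\|_1\ge1/(32r)$ such that every plan satisfies*
$$\langle Tv,|\mathbf C|Tv\rangle\le5\operatorname{loss}(\mathbf S)+\delta .$$

After normalization, the two penalties have strengths of order $(\log K)^{-1/2}$ and $r^{-1/2}$. Together they hide a block $\omega\otimes v$ whose strength is their geometric mean. This is the source of the fourth root.

## 4 Results for Particular References

### 4.1 The Gaussian reference

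Let $\rho^2\le1$ be the variance of one coordinate of $\overline{\mathcal G}_m$. The nonzero eigenvalues of $\mathbf C$ are $\pm\rho$, once each, and $\pm\rho^2$, $m$ times each. The latter have eigenvectors $(\xi_j\pm\zeta_j)/(\rho\sqrt2)$.

The $m$ eigenvectors with the plus sign are independent, and their common law tends to the standard Gaussian law as $m\to\infty$. For large $m$, each gives mass at most $1/2$ to every unit interval. If we list them directly after the first two eigenvectors, every unit cube has mass at most $2^{2-r}$ under $\Phi_r$. Hence $\overline{\mathcal G}_m$ is $(r,2^{r-4})$-spread for $4\le r\le m$.

Theorem 4 now applies with $\eta=1/m$ and $r=O(\log m)$. The worst error in Theorem 1 is therefore $\Omega(m^{-1/4}(\log m)^{-3/2})$, so our analysis is tight up to logarithms.

More generally, fix $p>4$, let $\eta=\varepsilon^p$, and let $r$ be a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up. Consider all $(r,2^{r-4})$-spread references whose $\eta$-optimal plans have error at most $\varepsilon$ on every normalized input. For fixed $d$ and small $\varepsilon$, Theorems 1 and 4 show that the smallest of them satisfies

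$$\Omega\!\left(\frac{\varepsilon^{-4}}{\log^5(1/\varepsilon)}\right)\le\log K\le O\!\left(\varepsilon^{-4}\log(1/\varepsilon)\right).$$

### 4.2 The hypercube reference

Let the reference be uniform on $\{\pm1\}^m$, with $\mathbf C_{kk'}=k\cdot k'$, and let $\alpha=1$. It is also $(r,2^{r-4})$-spread for $4\le r\le m$. Its worst error for $(1/m)$-optimal plans is thus at least $m^{-1/4}$, up to logarithms. A change in the matrix used for the alignment avoids this barrier.

**Proposition 7.** *Let $\|\mathbf A\|_2\le1$. Let $\pi$ be an optimal plan from the hypercube reference to the graph with structure matrix $(\mathbf A^2)_{ii'}=\sum_l\mathbf A_{il}\mathbf A_{li'}\mu_l$. The projection of $\mathbf A$ along $\pi$ has $\operatorname{err}(\pi)\le4/\sqrt m$.*

Table 1 collects the results.

**Table 1:** Order of $\log K$ for cut error $\varepsilon$, ignoring logarithmic factors.

| Setting | Lower bound | Upper bound |
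|---|---|---|
| Partition fitted to the input [3, 4] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Fixed reference, exactly optimal plans | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| Fixed spread reference, $\varepsilon^p$-optimal plans, $p>4$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Hypercube reference, aligned with $\mathbf A^2$ | – | $\varepsilon^{-2}$ |

## 5 Conclusion and Future Work

One reference of size $\exp(\mathrm{poly}(1/\varepsilon))$ makes the `linearFGW` surrogate of every graph accurate in cut norm. For spread references and polynomially small optimization error, the optimal exponent is 4.

We have not determined the exponent without these two conditions, where our bounds leave the range from 2 to 4. It is also open whether the second lower bound can be realized by unweighted graphs. Finally, the results concern what the embedding retains. The Gaussian reference is far too large for practical use, and we give no algorithm for finding nearly optimal plans.

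## References

1. D. H. Nguyen and K. Tsuda. On a linear fused Gromov-Wasserstein distance for graph structured data. arXiv:2203.04711, 2022.
2. T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Optimal transport for structured data with application on graphs. *ICML*, 2019.
3. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
4. D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.* 22, 2012.
5. L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377, 2010.
6. C. Borgs, J. Chayes, L. Lovász, V. Sós and K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Ann. of Math.* 176, 2012.
7. H. Xu, D. Luo, L. Carin and H. Zha. Learning graphons via structured Gromov-Wasserstein barycenters. *AAAI*, 2021.
8. C. Dufour, U. Naepels and L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.
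9. F. Beier and S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016, 2026.
10. W. Wang, D. Slepčev, S. Basu, J. Ozolek and G. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101, 2013.
11. F. Beier, R. Beinert and G. Steidl. On a linear Gromov-Wasserstein distance. arXiv:2112.11964, 2021.
12. M. Wilson, T. Needham and A. Srivastava. Fused Gromov-Wasserstein variance decomposition with linear optimal transport. arXiv:2411.10204, 2024.
13. T. Dumont, T. Lacombe and F.-X. Vialard. On the existence of Monge maps for the Gromov-Wasserstein problem. arXiv:2210.11945, 2022.
14. H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
15. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
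16. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

## A Appendix

We begin with a reduction used in both upper bounds. Given a plan $\pi$, call $u(k,i)$ *admissible* if $|u|\le1$ and $\mathbb E[u\mid k]=0$. Write $\bar u(i)=\mathbb E[u\mid i]$. Then

$$\operatorname{err}(\pi)\le4\max_{u\text{ admissible}}\|\mathbf A\bar u\|_1 .\tag{1}$$

To see this, write $f=f_0+2u$ with $f_0=\mathbb E[f\mid k]$, and likewise $f'=f_0'+2u'$. Both $u$ and $u'$ are admissible, and $\mathbb E[\tilde{\mathbf C}ff']=\mathbb E[\mathbf Af_0f_0']$. Hence

$$\mathbb E[(\mathbf A-\tilde{\mathbf C})ff']=2\,\mathbb E[\mathbf Auf']+2\,\mathbb E[\mathbf Af_0u']\le2\|\mathbf A\bar u\|_1+2\|\mathbf A\bar u'\|_1 .$$

### A.1 Proof of Lemma 2

Using an independent Brownian bridge, construct a standard Brownian motion $(W_s)_{0\le s\le1}$ with $W_1=g$. Let $(\mathcal F_s)$ be its own filtration. By the martingale representation theorem,

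$$Y_s:=\mathbb E[v(i)\mid\mathcal F_s]=\int_0^sH\cdot dW,\qquad\mathbb E\int_0^1|H_s|^2ds\le\|v\|_2^2 .$$

Draw $b$ with $\mathbb P(b=\pm1\mid W,i)=(1\pm v(i))/2$. Then $b$ is uniform and $\mathbb E[b\mid i]=v(i)$.

Given $b$, the law of $W$ has density process $1+bY_s\in[1/2,3/2]$ with respect to Wiener measure. By Girsanov's theorem,

$$g'=W_1-\int_0^1\frac{bH_s}{1+bY_s}\,ds$$

is standard Gaussian given either value of $b$. It is therefore independent of $b$.

Averaging over $b$ cancels the first-order term:

$$\mathbb E\Big[\frac b{1+bY_s}\,\Big|\,W,i\Big]=\frac12\Big(\frac{1+v}{1+Y_s}-\frac{1-v}{1-Y_s}\Big)=\frac{v-Y_s}{1-Y_s^2}.$$

Since $|Y_s|\le\|v\|_\infty\le1/2$, this has absolute value at most $\frac83\|v\|_\infty$. Thus

$$\big|\mathbb E[g'-g\mid W,i]\big|\le\tfrac83\|v\|_\infty\int_0^1|H_s|\,ds .$$

The Jensen and Cauchy-Schwarz inequalities finish the proof. ∎

### A.2 Proof of Theorem 1

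Put $t=m^{-1/4}$. Let $Z,Z'$ denote standard Gaussian variables independent of each other and of everything else, and put $\kappa=\mathbb E|Z|=0.797\ldots$

**The objective.** For a function $h=(h^\xi,h^\zeta,h^\theta,h^w)$ on the input nodes, define

$$J(h)=2\sum_{j=1}^m\langle h^\xi_j,\mathbf Ah^\zeta_j\rangle+2\langle h^\theta,\mathbf A1\rangle+\mathbb E[h^w(i)\cdot\mathbf x_i].$$

Expanding the squares shows that the cost of a plan is a constant minus $2\alpha J(\mathbb E[k\mid i])$.

Suppose that $h_j=\mathbb E[g_j\mid i]$ for orthogonal random variables $g_j$ of norm at most one. Then $(\mathbf Ah_j)(i')=\mathbb E[\mathbf A_{i'i}g_j]$ for each fixed $i'$. Bessel's inequality, averaged over $i'$, gives

$$\sum_j\|\mathbf Ah_j\|_2^2\le\|\mathbf A\|_2^2\le1 .\tag{2}$$

For $\Delta=h'-h$ we have

$$J(h')-J(h)=2\sum_j\langle\Delta_j^\xi,\mathbf Ah_j'^{\zeta}\rangle+2\sum_j\langle\Delta^\zeta_j,\mathbf Ah^\xi_j\rangle+2\langle\Delta^\theta,\mathbf A1\rangle+\mathbb E[\Delta^w\cdot\mathbf x_i].$$

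Therefore, whenever the blocks $h^\xi$ and $h'^\zeta$ satisfy (2),

$$|J(h')-J(h)|\le\sqrt{13}\,\|\Delta\|_2\le4\|\Delta\|_2 .\tag{3}$$

**Removing the discretization.** Let $M=(4m)^4$. The bounded quantization intervals have total length at most $2\sqrt{2\log M}$. A standard Gaussian conditioned on a half-line has variance at most one. Hence

$$\mathbb E(Z-q(Z))^2\le\frac{2\log M+2}{M}\le\frac4{\sqrt M}=\frac1{4m^2}.$$

There are at most $4m$ coordinates, so $\|g-q(g)\|_2\le t^2$ for a standard Gaussian vector $g\in\mathbb R^{2m+1+d}$.

Sample $(k,i)$ from $\pi$. Given $(k,i)$, draw $g$ from the standard Gaussian law conditioned on $q(g)=k$. Then $g$ is standard Gaussian, and

$$h:=\mathbb E[g\mid i]=\mathbb E[k\mid i].$$

Since $\|\mathbf C\|_2^2\le2m+2\le4m$ and $\pi$ is $(1/m)$-optimal, no plan has $J$-value above $J(h)+t^2$. If $g'$ is any standard Gaussian vector coupled with $i$, then $(q(g'),i)$ defines a plan. By (3),

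$$J(\mathbb E[g'\mid i])\le J(h)+5t^2 .\tag{4}$$

Now fix an admissible $u$. Draw a sign $a$ with $\mathbb E[a\mid g,i]=u(k,i)$. Because $g$ and $i$ are independent given $k$, we have $\mathbb E[a\mid g]=0$. So $a|Z|$ is standard Gaussian and independent of $g$, and its conditional mean given $i$ is $\kappa\bar u$.

**Degrees and features.** Replace the coordinate $g^\theta$ by $\sqrt{1-t^2}\,g^\theta+ta|Z|$. The vector remains standard Gaussian. Using (4) and $|\langle h^\theta,\mathbf A1\rangle|\le1$, we obtain

$$2t\kappa\langle\bar u,\mathbf A1\rangle-2t^2\le5t^2 .$$

The same holds for $-u$, so

$$|\langle\mathbf A\bar u,1\rangle|\le5t .\tag{5}$$

Making this replacement instead in the component of $g^w$ along $e$ gives $t\kappa\,\mathbb E[u\,(e\cdot\mathbf x_i)]-t^2\le5t^2$. Hence $\mathbb E[u\,(e\cdot\mathbf x_i)]\le8t$ for every admissible $u$. The feature bound follows on taking $u=(f-\mathbb E[f\mid k])/2$ with $f=\operatorname{sign}(e\cdot(\mathbf x_i-\tilde{\mathbf z}_k))$.

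**The exchange.** Return to an arbitrary admissible $u$. By (2), some $j$ satisfies

$$|\langle h_j^\xi,\mathbf Ah_j^\zeta\rangle|\le\|\mathbf Ah_j^\zeta\|_2\le t^2 .$$

Put $s=\operatorname{sign}(\mathbf A\bar u)$ and $v=\frac t4(s-\mathbb Es)$. Then $\|v\|_\infty\le t/2$ and $\|v\|_2\le t/4$.

Let $h^*$ be $h$ with $h^\xi_j$ replaced by $\kappa\bar u$ and $h^\zeta_j$ replaced by $\kappa v$. Then

$$J(h^*)\ge J(h)-2t^2+2\kappa^2\langle\mathbf A\bar u,v\rangle .\tag{6}$$

We realize $h^*$ approximately by a Gaussian vector. In $g$, replace $g^\xi_j$ by $a|Z|$ and delete $g^\zeta_j$. The remaining vector is standard Gaussian, so the $\xi$-block of $h^*$ satisfies (2). Apply Lemma 2 to this vector and $v$, and insert $b|Z'|$ in the deleted position of the output. The result is a standard Gaussian vector whose conditional mean $h'$ given $i$ satisfies $\|h'-h^*\|_2\le3t^2/8$.

By (3) and (4), $J(h^*)\le J(h)+6.5t^2$. Combining this with (6) and $2\kappa^2>1$ gives

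$$\langle\mathbf A\bar u,s-\mathbb Es\rangle\le34t .$$

With (5), we get $\|\mathbf A\bar u\|_1\le39t$. Inequality (1) now gives $\operatorname{err}(\pi)\le156t$. ∎

### A.3 Proof of Corollary 3

Couple the two inputs by sampling their nodes independently given $k$. Split the difference of the structure matrices as

$$(\mathbf A^{(1)}-\tilde{\mathbf C}^{(1)})+(\tilde{\mathbf C}^{(1)}-\tilde{\mathbf C}^{(2)})+(\tilde{\mathbf C}^{(2)}-\mathbf A^{(2)}).$$

In each outer term, replace the test functions by their conditional means given the reference node and the node of the relevant input. Theorem 1 bounds each of these terms by $156m^{-1/4}$. The middle term contributes at most $\|\tilde{\mathbf C}^{(1)}-\tilde{\mathbf C}^{(2)}\|_2$. ∎

### A.4 Proof of Lemma 5

Let $\mathcal H=L^2(\sigma)$. Let $\mathcal B$ be the set of operators $B$ on $\mathcal H$ such that

$$\mathbb E_\sigma\exp(Bf)\le\exp(\|f\|_2^2/2)\qquad\text{for all }f\in\mathcal H .$$

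Write $(Bf)(k)=\langle\psi_k,f\rangle$. Taking $f=\psi_k$ and keeping only the $k$-th term of the expectation gives $\|\psi_k\|_2^2\le2\log(1/\sigma_k)$. Therefore

$$\|B\|_2^2=\sum_k\sigma_k\|\psi_k\|_2^2\le2\log K .$$

The set $\mathcal B$ is thus compact, and it contains $0$. Choose $B\in\mathcal B$ maximizing $\operatorname{tr}(\mathbf CB)$, and put $\mathbf D=(B+B^*)/2$.

Fix a plan and let $\bar B=TBT^*$. Then $\operatorname{loss}(\mathbf D)=\operatorname{tr}(\mathbf CB)-\operatorname{tr}(\mathbf C\bar B)$. Define $N:\mathcal H\oplus\mathbb R\to\mathcal H$ by $N(f,s)=\bar Bf+s\bar\omega$. By Jensen's inequality and the independence of $\omega$ and $k_0$,

$$\mathbb E_\sigma\exp N(f,s)\le\mathbb E\exp\big((BT^*f)(k_0)+s\omega\big)\le\exp\big((\|f\|_2^2+s^2)/2\big).$$

This has two consequences. First, expansion to second order at the origin gives $NN^*\preceq I$. Second, $NU\in\mathcal B$ for every contraction $U:\mathcal H\to\mathcal H\oplus\mathbb R$. Maximizing $\operatorname{tr}(\mathbf CNU)$ over $U$ gives

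$$\operatorname{tr}\big[(\mathbf CNN^*\mathbf C)^{1/2}\big]\le\operatorname{tr}(\mathbf CB).\tag{7}$$

For $\tau>0$, put $\Gamma=(\mathbf CNN^*\mathbf C+\tau I)^{1/2}$. Expand $\|\Gamma^{1/2}-\Gamma^{-1/2}\mathbf C\bar B\|_2^2\ge0$ and use $NN^*=\bar B\bar B^*+\bar\omega\otimes\bar\omega$ to get

$$2\operatorname{tr}(\mathbf C\bar B)\le\operatorname{tr}\Gamma+\operatorname{tr}(\Gamma^{-1}\mathbf C\bar B\bar B^*\mathbf C)\le2\operatorname{tr}\Gamma-\langle\mathbf C\bar\omega,\Gamma^{-1}\mathbf C\bar\omega\rangle .$$

The square root is operator monotone and $NN^*\preceq I$, so $\Gamma^{-1}\succeq(\mathbf C^2+\tau I)^{-1/2}$. Letting $\tau\to0$ and applying (7), we obtain

$$2\operatorname{tr}(\mathbf C\bar B)\le2\operatorname{tr}(\mathbf CB)-\langle\bar\omega,|\mathbf C|\bar\omega\rangle .\qquad∎$$

### A.5 Proof of Lemma 6

Let $\mathbf S=\sum_{j\le r}\operatorname{sign}(\lambda_j)\,\varphi_j\otimes\varphi_j$, with $\operatorname{sign}(0)=1$. Put $\lambda=|\lambda_r|\le1$. Let $R\le\delta^{-2}$ be the number of eigenvalues with $|\lambda_j|\ge\delta$. Write $P_l$ for the projection onto the first $l$ eigenvectors.

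**Choice of $v$.** Tile $\mathbb R^r$ by unit cubes. By averaging over shifts of the grid, we may assume that $\Phi_r$ lies within $1/(8r)$ of a cube boundary with probability at most $1/4$.

Call a cube *light* if it contains $\Phi_r$ with probability at most $1/L$. There are fewer than $L$ other cubes, so the light cubes carry more than half of the mass. For signs $s_Q$ to be chosen, define

$$V(z)=\sum_{Q\text{ light}}s_Q\operatorname{dist}(z,\mathbb R^r\setminus Q),\qquad v=V\circ\Phi_r .$$

For every choice of signs, $\|v\|_\infty\le1/2$ and $\|v\|_1\ge1/(32r)$. The function $V$ and all its subsums are 1-Lipschitz.

Let $\mathcal N$ be a $\delta$-net, in Frobenius norm, of the $r\times R$ matrices of Frobenius norm at most $\sqrt r$. We can take $|\mathcal N|\le(3\sqrt r/\delta)^{rR}$.

For $\Theta\in\mathcal N$, form $V_\Theta$ from $V$ by deleting the cubes that contain $\Theta\Phi_R$ with probability greater than $L^{-1/2}$. Fewer than $\sqrt L$ cubes are deleted, and each is light. Hence

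$$\|v-V_\Theta\circ\Phi_r\|_2^2\le\tfrac14L^{-1/2}\le\delta^2 .\tag{8}$$

Choose the signs independently and uniformly. Consider the inner products

$$\langle\varphi_j,v\rangle\quad(j\le r),\qquad\langle\varphi_j,V_\Theta(\Theta\Phi_R)\rangle\quad(j\le R,\ \Theta\in\mathcal N).$$

Each has the form $\sum_Qs_Qc_Q$. Its terms come from disjoint events of probability at most $L^{-1/2}$, so Cauchy-Schwarz gives $\sum_Qc_Q^2\le\frac14L^{-1/2}$. By Hoeffding's inequality, each exceeds $\delta^2/\sqrt r$ in absolute value with probability at most $2\exp(-2\delta^4\sqrt L/r)$.

There are $\exp(O(r^2\delta^{-3}))$ such inner products, and $\sqrt L\ge(c_1r/\delta)^7$. For large $c_1$, a union bound gives signs for which

$$\|P_rv\|_2\le\delta,\qquad\|P_R[V_\Theta(\Theta\Phi_R)]\|_2\le\delta\quad\text{for all }\Theta\in\mathcal N .\tag{9}$$

Fix these signs. They do not depend on any plan.

**A lower bound on the loss.** Given a plan, put $p_j=\|P_rT^*\varphi_j\|_2^2$. Then $0\le p_j\le1$ and $\sum_jp_j\le r$. Moreover,

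$$\langle\mathbf C,T\mathbf ST^*\rangle\le\sum_{l\le r}\langle T\varphi_l,|\mathbf C|T\varphi_l\rangle=\sum_j|\lambda_j|p_j .$$

Thus $\operatorname{loss}(\mathbf S)\ge\ell:=\sum_{j\le r}|\lambda_j|-\sum_j|\lambda_j|p_j$. As in the proof of Ky Fan's maximum principle, we split this into nonnegative terms:

$$\ell=\sum_{j\le r}(|\lambda_j|-\lambda)(1-p_j)+\sum_{j>r}(\lambda-|\lambda_j|)p_j+\lambda\Big(r-\sum_jp_j\Big).\tag{10}$$

We also split the quantity to be bounded:

$$\langle Tv,|\mathbf C|Tv\rangle=\underbrace{\sum_{j\le r}(|\lambda_j|-\lambda)\langle Tv,\varphi_j\rangle^2}_{(a)}+\underbrace{\sum_j\min(|\lambda_j|,\lambda)\langle Tv,\varphi_j\rangle^2}_{(b)} .$$

**Part (a).** We have $\|(I-P_r)T^*\varphi_j\|_2^2\le1-p_j$ and $\|v\|_2\le1/2$. Decomposing $v$ along $P_r$ gives

$$\langle Tv,\varphi_j\rangle^2\le\tfrac12(1-p_j)+2\langle TP_rv,\varphi_j\rangle^2 .$$

By (9) and (10), $(a)\le\ell/2+2\delta^2$.

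**Part (b).** If $\lambda<2\delta$, then $(b)\le\delta/2$.

Otherwise $R\ge r$, and $|\lambda_j|\le\lambda/2$ for $j>R$. Let $\Theta_0$ be the $r\times R$ matrix with entries $\langle T\varphi_l,\varphi_j\rangle$. Its squared Frobenius norm is $\sum_{j\le R}p_j\le r$. By (10),

$$\mathbb E|\Phi_r(k_0)-\Theta_0\Phi_R(k)|^2=r-\sum_{j\le R}p_j\le2\ell/\lambda .$$

Choose $\Theta\in\mathcal N$ within $\delta$ of $\Theta_0$. Jensen's inequality, (8) and the Lipschitz property give

$$\|Tv-V_\Theta(\Theta\Phi_R)\|_2\le\big(\mathbb E|v(k_0)-V_\Theta(\Theta\Phi_R(k))|^2\big)^{1/2}\le\sqrt{2\ell/\lambda}+2\delta .$$

By (9), $\|P_RTv\|_2\le\sqrt{2\ell/\lambda}+3\delta$. Therefore

$$(b)\le\lambda\|P_RTv\|_2^2+\delta/4\le4\ell+18\delta^2+\delta/4 .$$

In both cases $(a)+(b)\le5\ell+20\delta^2+\delta/2\le5\ell+\delta$. ∎

### A.6 Proof of Theorem 4

Use the nodes $(k_0,\omega)$ of Section 3.3, with zero features. The cost of a plan is then a constant minus $2\alpha\operatorname{val}(\pi)$, where $\operatorname{val}(\pi)=\mathbb E[\mathbf C_{kk'}\mathbf A_{ii'}]$. Let $\pi_0$ be the plan $k=k_0$. It has $T=I$ and $\bar\omega=0$.

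Take $\mathbf D$ from Lemma 5 and put $\beta=(8\log K)^{-1/2}\le1/2$. Then $\|2\beta\mathbf D\|_2\le1$, and every plan satisfies $\operatorname{loss}(2\beta\mathbf D)\ge\beta\langle\bar\omega,|\mathbf C|\bar\omega\rangle$.

**First claim.** Define

$$\mathbf A=\tfrac12\big(2\beta\mathbf D_{k_0k_0'}+\beta\,\omega\omega'\big).$$

This graph is normalized. For every plan,

$$2\big(\operatorname{val}(\pi)-\operatorname{val}(\pi_0)\big)\le-\beta\langle\bar\omega,|\mathbf C|\bar\omega\rangle+\beta\langle\bar\omega,\mathbf C\bar\omega\rangle\le0 .$$

So $\pi_0$ is optimal. Its residual $\mathbf A-\tilde{\mathbf C}$ equals $\beta\omega\omega'/2$. Testing with $f=\omega$ and $f'=\omega'$ gives

$$\operatorname{err}(\pi_0)\ge\beta/2\ge\tfrac16(\log K)^{-1/2}.$$

**Second claim.** If $\mathbf C=0$, the single edge of Section 3.1 proves the claim. Otherwise we may assume $\|\mathbf C\|_2=1$, because rescaling $\mathbf C$ preserves $\eta$-optimality for inputs with zero features.

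Apply Lemma 6 with $\delta=\eta/40$, taking $c_0=40c_1$. Put $t=(\beta/(5\sqrt r))^{1/2}$ and

$$\mathbf A=\tfrac13\Big(r^{-1/2}\mathbf S_{k_0k_0'}+2\beta\mathbf D_{k_0k_0'}+t\big(\omega\,v(k_0')+v(k_0)\,\omega'\big)\Big).$$

Each of the three summands has norm at most one, so the graph is normalized. For every plan,

$$3\big(\operatorname{val}(\pi)-\operatorname{val}(\pi_0)\big)\le-r^{-1/2}\operatorname{loss}(\mathbf S)-\beta\langle\bar\omega,|\mathbf C|\bar\omega\rangle+2t\langle\bar\omega,\mathbf CTv\rangle .$$

Expanding in the eigenbasis of $\mathbf C$ and then applying Lemma 6, we get

$$\begin{aligned}2t\langle\bar\omega,\mathbf CTv\rangle&\le\beta\langle\bar\omega,|\mathbf C|\bar\omega\rangle+\frac{t^2}\beta\langle Tv,|\mathbf C|Tv\rangle\\&\le\beta\langle\bar\omega,|\mathbf C|\bar\omega\rangle+r^{-1/2}\operatorname{loss}(\mathbf S)+\delta/5 .\end{aligned}$$

Hence $\operatorname{val}(\pi)\le\operatorname{val}(\pi_0)+\delta/15$ for every $\pi$, and $\pi_0$ is $\eta$-optimal.

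Its residual is $\frac t3\big(\omega v(k_0')+v(k_0)\omega'\big)$. Testing with $f=\omega$ and $f'=\operatorname{sign}v(k_0')$ gives

$$\operatorname{err}(\pi_0)\ge\frac t3\|v\|_1\ge\frac t{96r}\ge\frac1{400}\,r^{-5/4}(\log K)^{-1/4}.\qquad∎$$

### A.7 Proof of Proposition 7

Put $h_j=\mathbb E[k_j\mid i]$. An optimal plan maximizes

$$\sum_j\langle h_j,\mathbf A^2h_j\rangle=\sum_j\|\mathbf Ah_j\|_2^2 .$$

By (2), some $j$ has $\|\mathbf Ah_j\|_2^2\le1/m$.

Given an admissible $u$, draw a sign $a$ with $\mathbb E[a\mid k,i]=u(k,i)$. This sign is uniform and independent of $k$. Replacing $k_j$ by $a$ therefore gives another plan. It changes $h_j$ to $\bar u$ and leaves the other conditional means unchanged. By optimality,

$$\|\mathbf A\bar u\|_1\le\|\mathbf A\bar u\|_2\le\|\mathbf Ah_j\|_2\le m^{-1/2},$$

and (1) completes the proof. ∎
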